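# The exact complexity of concave minimization subject to concave quadratic constraints

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

We determine the complexity of deciding whether the global minimum of a concave quadratic function, subject to bounds and concave quadratic (reverse convex) constraints, is at most a given number. For rational data the problem is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$, that is, for nondeterministic polynomial time with exact sign tests of arithmetic circuits. It remains complete for separable constraints. Hence it reduces in polynomial time to zero-one linear programming if and only if PosSLP is in NP. It is complete for the existential theory of the reals if and only if that class equals $\mathrm{NP}^{\mathrm{PosSLP}}$.

The upper bound rests on arithmetic circuits of polynomial size that approximate a feasible point with doubly exponential accuracy. It extends to polynomial constraints that are strongly concave, with a given modulus, in their nonlinear variables. It also applies to packing balls in a polytope and disks in a polygon. The lower bound shows that concave constraints alone can force exact arithmetic. It implies that covering a cube by open axis-parallel ellipsoids is complete for the complementary class.

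**Introduction**

The subject of this paper is the exact solution of problems of the form

$$\text{global min } f(x)$$

$$\text{s.t. } g_i(x)\le 0,\quad i=1,\ldots,m \tag{1}$$

$$x\in M_0=\{x\in R^n:\underline m\le x\le\overline m\},$$

where the bounds are rational and $f,g_1,\ldots,g_m$ are rational polynomials, concave on $M_0$. Such constraints are called reverse convex. We write $D$ for the feasible set. The main case is that of quadratic functions, and in particular of separable constraints

$$g_i(x)=\sum_{k=1}^n\left(\tfrac12p_{ik}x_k^2+q_{ik}x_k+r_{ik}\right),\qquad p_{ik}\le0. \tag{2}$$

The inequality $f(x)\le\alpha$ is itself reverse convex, so comparing the global minimum with a rational number $\alpha$ is a feasibility question. We denote by RCQ the problem of deciding whether $D\ne\emptyset$ when all $g_i$ are concave quadratic.

Al-Khayyal, Horst and Pardalos [2] gave approximate methods for problems with separable quadratic constraints. They noted that a zero-one condition is a concave constraint. In the other direction, they approximated concave constraints by zero-one linear ones. This suggests the question whether the two kinds of constraints are equivalent when no error is allowed. The optimal solutions of (1) may be algebraic numbers of exponential degree. It is therefore also conceivable that RCQ is as hard as a general system of polynomial inequalities, that is, complete for the class $\exists\mathbb R$.

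We show that the answer is governed by PosSLP, the problem of deciding whether an integer given by a sequence of additions, subtractions and multiplications is positive [3]. The main result (Theorem 3) is that *RCQ is complete for* $\mathrm{NP}^{\mathrm{PosSLP}}$, even for constraints of the form (2).

First we prove that a global minimizer can be approximated within $2^{-2^\rho}$ by a number of arithmetic operations polynomial in $\rho$ and in the input length. Here $f$ must be strongly concave, and each $g_i$ strongly concave in its nonlinear variables. Next we construct concave constraints that force the evaluation of an arbitrary arithmetic circuit. Finally we treat packing and covering. In particular, disk packing is not $\exists\mathbb R$-hard unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$. Neither inclusion in $\mathrm{NP}\subseteq\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\exists\mathbb R$ is known to be strict, so statements of this kind are conditional.

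Little seems to be known about the exact complexity of (1). It is NP-hard [9], and it lies in $\exists\mathbb R$, which a recent preprint [8] places in the counting hierarchy. With one quadratic constraint and any number of linear ones, feasibility is in NP by a theorem of Vavasis [14]. Miltzow and Schmiermann [7] proved $\exists\mathbb R$-completeness when convexly and concavely curved constraints are both available, and left the purely concave case open. Many packing problems are $\exists\mathbb R$-complete [1], while for disks NP-hardness is known [5].

Hillestad and Jacobsen [6] studied the geometry of reverse convex sets. Ueing [13] found that local minima can be obtained from convex programs in which the active constraints are reversed, and this is our starting point. The use of Newton's method to obtain short arithmetic circuits goes back to Tiwari [12] and to [3]. Our regularized equations resemble those of Wright [16], and the idea of skipping long ranges of scales appears in Vavasis and Ye [15]. Tarasov and Vyalyi [11] simulated arithmetic circuits by semidefinite constraints.

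**Straight-line programs and curved functions**

Polynomials are given as lists of monomials, with coefficients in binary and exponents in unary. The input length is $L$, and $|\cdot|$ is the Euclidean norm or the associated matrix norm.

**Definition 1:** A *straight-line program* is a sequence of numbers starting with $0,1$, in which each later number is the sum, difference, product or quotient of two earlier ones. Its length is the number of operations. PosSLP asks whether a given program without divisions ends with a positive number.

By carrying numerators and denominators separately, a PosSLP oracle can detect divisions by zero and compare the numbers computed by any program. Repeated squaring computes $2^e$ in $O(\log(|e|+2))$ operations for every integer $e$.

**Definition 2:** Let $\mu>0$. A polynomial $h$ is *$\mu$-curved with support* $S\subset\{1,\ldots,n\}$ if $h(x)=l(x)+\varphi(x_S)$, where $l$ is affine and $\nabla^2\varphi(x_S)\succeq\mu I$ for all $x\in M_0$. Affine functions are curved with empty support. The rational number $\mu$ is counted as part of the input.

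If $g_i$ has the form (2), then $-g_i$ is curved. General instances of RCQ reduce to this case.

**Lemma 1:** An instance of RCQ can be transformed in polynomial time into an equivalent one in which every constraint is linear or has the form $y\le x^2$.

**Proof:** Symmetric Gaussian elimination writes a concave quadratic as $l(x)-\sum_jd_jl_j(x)^2$, with $l$ affine, $l_j$ linear, $d_j>0$ and all data rational. Scale so that $|l_j|\le1$ on $M_0$. Introduce $x'_j\in[-1,1]$ and $y_j\in[0,1]$, and replace the constraint by

$$x_j'=l_j(x),\qquad y_j\le (x'_j)^2,\qquad l(x)-\sum_jd_jy_j\le0.\qquad\square$$

We use one result from real algebraic geometry.

**Ball theorem** (see Basu and Roy [4])**:** There is a polynomial $p$ such that every bounded set defined by a system of rational polynomial equations and weak inequalities of length $L$ lies in the ball of radius $2^{2^{p(L)}}$ about the origin.

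**Short programs for global minimizers**

Include the bounds among the constraints $g_i\le0$, and put $h_0=-f$, $h_i=-g_i$. Until the end of Theorem 1 we assume that every $h_i$ is $\mu$-curved with support $S_i$, that $S_0=\{1,\ldots,n\}$, and that $x^*$ is a global minimizer of (1).

The program that approximates $x^*$ is built from

- a set of active constraints and their multipliers,
- rough approximations of $x^*$ and of these multipliers,
- a decreasing sequence of scales,
- a few Newton steps at each scale.

We only have to show that a short program exists, so its construction may use knowledge of $x^*$. The difficulty is that the optimality conditions may have a doubly exponential condition number. A starting point with polynomially many digits then need not lie in the region where Newton's method converges quadratically.

**Reversing the active constraints**

The first two assertions of the next lemma are essentially those of Ueing [13].

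**Lemma 2:** After renumbering the constraints, there are $l\le n$ and $w_1,\ldots,w_l>0$ such that

$$h_i(x^*)=0\quad(i=1,\ldots,l),\qquad\nabla h_0(x^*)+\sum_{i=1}^lw_i\nabla h_i(x^*)=0. \tag{3}$$

The point $x^*$ is the unique minimizer of $h_0$ on $\{x\in M_0:h_i(x)\le0,\ i=1,\ldots,l\}$. Moreover, $|\log_2w_i|\le2^{\mathrm{poly}(L)}$.

**Proof:** Let $d$ satisfy $\nabla h_i(x^*)^Td\ge0$ for all active constraints. For small $t>0$ the point $x^*+td$ lies in $M_0$, and by convexity of the $h_i$ it lies in $D$. Since $x^*$ maximizes $h_0$ on $D$, we get $\nabla h_0(x^*)^Td\le0$. Farkas' lemma gives (3). By Carathéodory's theorem we may take the gradients $\nabla h_1(x^*),\ldots,\nabla h_l(x^*)$ linearly independent. The case $l=0$ is allowed.

Let $(x,w')$ be any solution of (3) with $x\in M_0$ and $w'\ge0$. Then $x$ is the unique minimizer of the strictly convex function $h_0+\sum w_i'h_i$ on $M_0$. Hence it is the unique minimizer of $h_0$ on the set in the statement. In particular $x=x^*$, and then $w'=w$ by independence.

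Thus (3), together with $x\in M_0$, $w\ge0$ and $v_iw_i=1$, defines a single point $(x,w,v)$. The ball theorem bounds both $w_i$ and $1/w_i$. $\square$

**Weights and critical scales**

Below, $C$ denotes numbers between $1$ and $2^{\mathrm{poly}(L)}$, not always the same. They depend only on $n$, on $\mu$, and on bounds for the second and third derivatives of the $h_i$ on $M_0$. We fix $\tau=2^{-\mathrm{poly}(L)}$ so small that $C\tau$ is small for each of the finitely many $C$ that occur.

Choose a rectangle $B\subset M_0$ of diameter at most $\tau$ that contains $x^*$ and has rational bounds of polynomial length. By Lemma 2 we can choose $\omega_1,\ldots,\omega_l>0$ of the form $j2^e$, with integers $j,e$ of polynomial length, such that the vector $\lambda^*=(w_i/\omega_i)_{i=1}^l$ satisfies

$$|\lambda^*-\mathbf 1|\le\tau^2.$$

Put $\omega_0=1$ and $H_i=\omega_ih_i$, and define

$$\|\xi\|^2=\sum_{i=0}^l\omega_i|\xi_{S_i}|^2=\sum_{k=1}^n\Omega_k\xi_k^2,\qquad\Omega_k=\sum_{i:\,k\in S_i}\omega_i\ge1. \tag{4}$$

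In the analysis, gradients and Hessians of the $H_i$ and of their Taylor polynomials are taken in the *scaled coordinates* $\sqrt{\Omega_k}\,x_k$. In these coordinates (4) is the Euclidean norm. By Definition 2, the Hessians $A_i$ of $H_i$ at any point of $M_0$ satisfy

$$A_i\succeq0,\qquad C^{-1}I\preceq\sum_{i=0}^lA_i\preceq CI. \tag{5}$$

The constant does not depend on the sizes of the $\omega_i$.

Let $J$ be the Jacobian of $(H_1,\ldots,H_l)$ at $x^*$ in the scaled coordinates.

**Definition 3:** The *critical scales* are the nonzero singular values of $J$ and the numbers $\sqrt{\omega_0},\ldots,\sqrt{\omega_l}$. For $s>0$ put

$$\theta(s)=\max\{\min(\sigma/s,\ s/\sigma):\sigma\text{ a critical scale}\}.$$

There are at most $2n+1$ critical scales. We have $0<\theta(s)\le1$, and $\theta(s)$ is small when $s$ is far from all of them.

**Newton's method at one scale**

Given $\bar x\in B$ and $s>0$, let $T_i$ be the Taylor polynomial of degree two of $H_i$ at $\bar x$. Consider the equations

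$$\nabla T_0(x)+\sum_{i=1}^l\lambda_i\nabla T_i(x)=0,\qquad s^2(\lambda_i-1)-T_i(x)=0\quad(i=1,\ldots,l). \tag{6}$$

**Lemma 3:** Let $\bar x\in B$ and $\|\bar x-x^*\|\le\tau s$. Then Newton's method for (6), started at $(\bar x,\mathbf 1)$, is well defined. Its iterates $(x^t,\lambda^t)$ satisfy

$$\|x^t-x^*\|\le s\left(\tfrac18\tau\theta(s)+2^{-2^t}\right).$$

**Proof:** Write $\theta=\theta(s)$. In the original coordinates, let $\delta_i=|(\bar x-x^*)_{S_i}|$. The choice of $B$ and (4) give

$$\delta_i\le\tau\min(1,\ s/\sqrt{\omega_i}).$$

The function $T_i-H_i$ depends only on $x_{S_i}$, and $\Omega_k\ge\omega_i$ for $k\in S_i$. Taylor's theorem therefore yields

$$\begin{aligned}|T_i(x^*)-H_i(x^*)|&\le C\omega_i\delta_i^3\le C\tau^3s^2,\\ |\nabla T_i(x^*)-\nabla H_i(x^*)|&\le C\sqrt{\omega_i}\,\delta_i^2\le C\tau^2\theta s.\end{aligned} \tag{7}$$

In the scaled coordinates, substitute $x=x^*+su$ and $\lambda=\lambda^*+v$. Divide the first equation of (6) by $s$ and the others by $s^2$. These changes do not affect the Newton iterates. With $z=(u,v)$, the system becomes

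$$G(z):=\big(a+A(\lambda)u+K^Tv,\ \ b+v-Ku-Q(u)\big)=0. \tag{8}$$

Here $A_i$ is the Hessian of $T_i$, $A(\lambda)=A_0+\sum\lambda_iA_i$, and $Q(u)_i=\frac12u^TA_iu$. The rows of $K$ are the vectors $\nabla T_i(x^*)/s$, and

$$a=\frac1s\Big(\nabla T_0(x^*)+\sum_i\lambda_i^*\nabla T_i(x^*)\Big),\qquad b_i=\lambda_i^*-1-\frac{T_i(x^*)}{s^2}.$$

From (3) and (7),

$$|a|\le C\tau^2\theta,\qquad|K-J/s|\le C\tau^2\theta,\qquad|b|\le C\tau^2. \tag{9}$$

We first show that the iteration converges. The quadratic part of $G$ is $N(z)=(\sum v_iA_iu,\,-Q(u))$, and $|N(z)|\le C|z|^2$ by (5). The matrix $K$ may be enormous, but the off-diagonal blocks of the Jacobian $G'(z)$ are negative transposes of each other. Hence, for $|z|\le1/4$ and every $z'=(u',v')$,

$$z'^TG'(z)z'=u'^TA(\lambda)u'+|v'|^2\ge|z'|^2/C.$$

Thus $|G'(z)^{-1}|\le C$ for $|z|\le1/4$.

The map $z\mapsto-G'(0)^{-1}\big((a,b)+N(z)\big)$ sends a ball of radius $C\tau^2$ about the origin into itself. By Brouwer's theorem, $G$ has a zero $\hat z=(\hat u,\hat v)$ with $|\hat z|\le C\tau^2$. The starting point $z^0$ satisfies $|z^0-\hat z|\le2\tau$. Since $G$ is quadratic,

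$$z^{t+1}-\hat z=G'(z^t)^{-1}N(z^t-\hat z),$$

so $|z^{t+1}-\hat z|\le C|z^t-\hat z|^2$. For small $\tau$, induction shows that the errors decrease, that the iterates stay in $|z|\le1/4$, and that $|z^t-\hat z|\le2^{-2^t}$.

It remains to prove $|\hat u|\le\tau\theta/8$. Write $\hat u=u_1+u_2$, where $u_1$ is the orthogonal projection onto the span of the right singular vectors of $J$ with singular values at least $s$. By Definition 3,

$$|u_1|\le\theta\,|J\hat u|/s,\qquad|Ju_2|/s\le\theta|u_2|.$$

The second part of (8) gives $|K\hat u|\le C\tau^2$. With (9) we obtain

$$|u_1|\le C\tau^2\theta,\qquad|Ku_2|\le2\theta|u_2|.$$

Now multiply the first part of (8) by $u_2^T$. With $A=A(\lambda^*+\hat v)$,

$$|u_2|^2/C\le u_2^TAu_2=-u_2^TAu_1-u_2^Ta-\hat v^TKu_2\le C\tau^2\theta|u_2|.$$

Hence $|\hat u|\le C\tau^2\theta\le\tau\theta/8$. $\square$

**The algorithm**

Let $\rho$ be a positive integer and $\varepsilon=2^{-2^\rho}$.

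**Step 0.**

Let $\bar x^0$ be a vertex of $B$. Let $s_0$ be the least power of two with $s_0^2\ge\sum_{i=0}^l\omega_i$. Let $t$ be the least positive integer with $s_02^{-2^t}\le\tau\varepsilon/2$. Set $r=1$.

**Step r.**

r.1 Perform $t$ Newton steps for (6), with $\bar x=\bar x^{r-1}$ and $s=s_{r-1}$, starting at $(\bar x^{r-1},\mathbf 1)$.

r.2 Obtain $\bar x^r$ from the last iterate by replacing each coordinate that violates a bound of $B$ by that bound.

r.3 Let $s'$ be the power of two in the interval $(\theta(s)s/4,\ \theta(s)s/2]$. Put $s_r=\max(s',\varepsilon)$.

r.4 If $s_r=\varepsilon$, stop. Otherwise go to Step $r+1$.

**Theorem 1:** Let $-f,-g_1,\ldots,-g_m$ be $\mu$-curved, and let $-f$ have support $\{1,\ldots,n\}$. For every global minimizer $x^*$ of (1) and every positive integer $\rho$, there is a straight-line program of length polynomial in $L$ and $\rho$ that computes a point $\tilde x\in M_0$ with

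$$|\tilde x-x^*|\le2^{-2^\rho}.$$

**Proof:** We claim that $\|\bar x^r-x^*\|\le\tau s_r$ for all $r$. For $r=0$ this follows from (4). If it holds for $r-1$, Lemma 3 bounds the error after r.1 by

$$\tfrac18\tau\theta(s_{r-1})s_{r-1}+\tfrac12\tau\varepsilon\le\tau s_r.$$

Operation r.2 does not increase this error, because $x^*\in B$ and the norm (4) is diagonal. This proves the claim. At termination, $|\bar x^r-x^*|\le\|\bar x^r-x^*\|\le\varepsilon$.

Next we count the steps. Put $\Lambda=\log_2(s_0/\varepsilon)$, so that $\Lambda\le2^{\mathrm{poly}(L)}+2^\rho$. Let $y=\log_2s$ for the current scale $s$. Let $\Delta=-\log_2\theta(s)$, which is the distance from $y$ to the logarithms of the critical scales. Every step except the last lowers $y$ by at least $\Delta+1$.

These logarithms cut the line into at most $2n+2$ intervals $(y^-,y^+]$, two of them unbounded. Let $y$ lie in such an interval. If $\Delta=y-y^-$, the step leaves the interval. Otherwise $\Delta=y^+-y$, and the step at least doubles $y^+-y+1$. A run of $j$ such doublings lowers $y$ by at least $2^j-1$, so $j\le\log_2(\Lambda+1)$. The number of steps is therefore at most

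$$(2n+2)\big(\log_2(\Lambda+1)+2\big).$$

This number and $t$ are polynomial in $L$ and $\rho$.

Finally, the data, the bounds of $B$, the $\omega_i$ and the $s_r$ all have short programs. In the original coordinates, a Newton step consists of evaluating polynomials and solving a nonsingular linear system of order at most $2n$. Fix the pivots of Gaussian elimination and the replacements in r.2 as they occur in this run. What remains is a straight-line program of polynomial length. $\square$

**Remark:** No constraint qualification or bound on a condition number has been assumed. Progress may be slow near a critical scale. In the gap below it the relative scale is squared at every step, and there are few gaps.

**Theorem 2:** There is a nondeterministic polynomial-time algorithm with a PosSLP oracle that, given $M_0$, $\mu$ and polynomials $g_i$ such that each $-g_i$ is $\mu$-curved, accepts if and only if $D\ne\emptyset$. In particular, RCQ belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$.

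**Proof:** Recall that the bounds are among the $g_i$. Let $M_0^+$ be $M_0$ enlarged by one in every coordinate direction. If $D=\emptyset$, then $\max_ig_i$ has a positive minimum on $M_0^+$, and the set

$$\{(x,y):x\in M_0^+,\ y\ge0,\ y\,g_i(x)\le1\text{ for all }i\}$$

is bounded. By the ball theorem there is a polynomial $q$ such that $y<1/\gamma$ on this set, where $\gamma=2^{-2^{q(L)}}$. A point with $g_i(x)\le\gamma$ for all $i$ would give an element $(x,1/\gamma)$ of the set. So no such point exists when $D=\emptyset$.

The algorithm guesses a program of polynomial length for a point $\tilde x$. It uses the oracle to check that there is no division by zero and that $g_i(\tilde x)\le\gamma$ for all $i$. It never accepts when $D=\emptyset$.

If $D\ne\emptyset$, apply Theorem 1 with $f(x)=-|x|^2$, assuming without loss of generality that $\mu\le2$. The $g_i$ have Lipschitz constants at most $2^{\mathrm{poly}(L)}$ on $M_0$. A value of $\rho$ polynomial in $L$ therefore gives an accepted program.

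The assertion about RCQ follows from Lemma 1. $\square$

**Computing with concave constraints**

The constraint $y\le x^2$ bounds $y$ from one side only, and the opposite inequality is not concave. We get around this by keeping all intermediate results on spheres. On a sphere, any quadratic function agrees with a concave one. We begin with a normal form for computations.

**Lemma 4:** Fix a language in $\mathrm{NP}^{\mathrm{PosSLP}}$. From a word one can construct in polynomial time a circuit with zero-one inputs $\beta$, constants $0,1$, gates

$$t_1t_2,\qquad\tfrac12(t_1+t_2),\qquad\tfrac12(t_1-t_2),$$

and some gates marked as outputs, with the following property. The word belongs to the language if and only if, for some $\beta$, all outputs are nonnegative. All gate values lie in $[-1,1]$.

**Proof:** Let $\beta$ list the nondeterministic choices and the guessed oracle answers $\alpha_j\in\{0,1\}$. Pad the computation so that the number and the length of the queries depend only on the length of the word. A Boolean circuit of polynomial size computes from $\beta$ the acceptance bit $\alpha_0$. It also computes, for each line of each query, one indicator bit for every possible instruction.

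Simulate the Boolean gates by $1-x$ and $xy$. The value of a line of a query is the sum, over all possible instructions, of the indicator times the result of that instruction. Thus a circuit over $+,-,\times$ of polynomial size computes the integer $N_j$ tested by the $j$-th query. Take as outputs

$$\alpha_0-1\qquad\text{and}\qquad(2\alpha_j-1)(2N_j-1).$$

They are all nonnegative exactly when the machine accepts and all guessed answers are correct.

Now represent each value by a pair $(P,Q)$ with $Q>0$ and value $P/Q$, starting with $Q=1$. For a product use $(P_1P_2,\,Q_1Q_2)$. For a sum or difference use

$$\big(\tfrac12(P_1Q_2\pm P_2Q_1),\ \tfrac12(Q_1Q_2+0)\big).$$

Mark the numerators of the outputs. The three types of gates preserve $[-1,1]$. $\square$

We encode $t\in[-1,1]$ by the unit vector

$$E(t)=(a,b)=\left(\frac{1-t^2}{1+t^2},\ \frac{2t}{1+t^2}\right).$$

Then $a\ge0$ and $t=b/(1+a)$, so $t$ has the sign of $b$.

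All variables will lie in $[-1,1]$. They are arranged in blocks $w$ of dimension two or four. For each $\beta$, every block has an *intended value* $w^*$, which is a unit vector.

**Case 1:** A constant $t\in\{0,1\}$. Introduce a block $(a,b)$ and fix it at $E(t)$ by linear equations. Equations are always written as pairs of inequalities.

**Case 2:** An input $\beta_j$. Introduce a block $(a,b)$ with intended value $E(\beta_j)$, and impose

$$a+b=1,\qquad b\ge0,\qquad b-b^2\le0.$$

**Case 3:** A gate whose arguments have blocks $(a_1,b_1)$ and $(a_2,b_2)$. Introduce two blocks in succession. For each we specify a list $u$ of earlier variables and a vector function $\Phi(u,w)$.

**Case 3a:** Let $u=(a_1,b_1,a_2,b_2)$, let $w=(c_1,c_2,c_3,c_4)$, and put

$$\Phi(u,w)=w-(a_1a_2,\ a_1b_2,\ b_1a_2,\ b_1b_2).$$

The intended value $w^*$ is defined by $\Phi(u^*,w^*)=0$. It is a unit vector, and $|u^*|^2=2$.

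**Case 3b:** Let $u=(a_1,b_1,a_2,b_2,c_1,\ldots,c_4)$, so that $|u^*|^2=3$. Put

$$V=1+a_1+a_2+c_1,\qquad U=\begin{cases}c_4&\text{for the gate }t_1t_2,\\ \frac12\big((b_1+c_3)\pm(b_2+c_2)\big)&\text{for the gate }\frac12(t_1\pm t_2).\end{cases}$$

At $u^*$ we have $V=(1+a_1)(1+a_2)\ge1$, and $U/V$ is the value $t$ of the gate. The block of the gate is $w=(a,b)$, with $w^*=E(t)$ and

$$\Phi(u,w)=\big(Vb-U(1+a),\ \ V(1-a)-Ub\big).$$

Then $\Phi(u^*,w^*)=0$. The linear part of $\Phi(u^*,\cdot)$ is $\sqrt{U^2+V^2}$ times an orthogonal matrix.

In both subcases,

$$|\Phi(u^*,w)|\ge|w-w^*|. \tag{10}$$

For every component $\Phi_j$ and both signs, impose

$$\pm\Phi_j(u,w)-\tfrac18\big(|w|^2-1\big)-R\big(|u|^2-|u^*|^2\big)\le0. \tag{11}$$

The number $|u^*|^2$ is 2 or 3 and does not depend on $\beta$. No $\Phi_j$ contains a product of two coordinates of $w$. Its quadratic part is therefore bounded in absolute value by $c(|u|^2+|u||w|)$, for an absolute integer constant $c$. With $R=c+2c^2$, this is at most $|w|^2/8+R|u|^2$. Hence the constraints (11) are concave. This remains true when the two arguments of a gate coincide.

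Let $z$ be the vector of all variables, and let $\nu$ be the number of blocks. Let $Z$ be the finite set of intended values of $z$ as $\beta$ varies. Let $\eta(z)\ge0$ be the largest violation of a constraint from Cases 1–3.

**Lemma 5:** We have $\eta=0$ on $Z$. There is an absolute constant $c_0$ such that every $z$ with coordinates in $[-1,1]$ satisfies

$$\operatorname{dist}(z,Z)\le c_0^{\,\nu}\,\eta(z).$$

**Proof:** The first assertion holds by construction. Write $\eta=\eta(z)$. A block of Case 1 is within $O(\eta)$ of its intended value. In Case 2, either $-\eta\le b<0$, or $0\le b\le1$ and $\min(b,1-b)\le2\eta$. The block is thus within $O(\eta)$ of $E(0)$ or $E(1)$. Choose $\beta$ accordingly.

Consider a block of Case 3. The left side of (11) is Lipschitz in $u$ on the cube, with an absolute constant. Replacing $u$ by $u^*$ gives

$$|\Phi_j(u^*,w)|\le\tfrac18\big(|w|^2-1\big)+\eta+O(|u-u^*|).$$

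Since $|w|\le2$ and $|w^*|=1$,

$$|w|^2-1=(w-w^*)^T(w+w^*)\le3|w-w^*|.$$

There are at most four components $\Phi_j$, so (10) yields

$$|w-w^*|\le\tfrac34|w-w^*|+2\eta+O(|u-u^*|).$$

Therefore $|w-w^*|=O(\eta+|u-u^*|)$. Induction over the blocks completes the proof. $\square$

We can now prove the main result.

**Theorem 3:** RCQ is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ under polynomial-time many-one reductions. It remains complete under either of the following restrictions:

(i) every constraint is linear or has the form $y\le x^2$;

(ii) $M_0=[-1,1]^n$, and the other constraints have the form (2) with $p_{ik}<0$ for all $i$ and $k$.

**Proof:** Membership is Theorem 2. For hardness, take the circuit of Lemma 4 and the constraints of Cases 1–3. By Lemma 5 their feasible set is exactly $Z$. Add the constraint $b\ge0$ for the block $(a,b)$ of each output. The resulting instance is feasible if and only if the word belongs to the language. Lemma 1 gives (i).

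For (ii), write every constraint as $l(z)-\sum_jd_jl_j(z)^2$, as in Lemma 1. Collect all the linear forms $l_j$ that occur. Choose an integer $R'$ for which $R'|z|^2-\sum_jl_j(z)^2$ is positive semidefinite, and write this form as $\sum_je_jl'_j(z)^2$ with rational data and $e_j>0$. We may assume that $|l_j|\le1$ and $|l'_j|\le1$ on the cube.

Introduce variables $y_j,y'_j\in[-1,1]$ with the equations $y_j=l_j(z)$ and $y_j'=l_j'(z)$. Replace $l_j(z)^2$ by $y_j^2$ in the constraints. All constraints are now separable and concave in $x=(z,y,y')$.

Let $Z'$ be the set of intended values of $x$. By Lemma 5, $\operatorname{dist}(x,Z')$ is at most $\Gamma$ times the largest violation at $x$, for a computable number $\Gamma$ of polynomial length. Since $|z|^2=\nu$ on $Z$, the function

$$W(x)=|z|^2+\sum_jy_j^2+\sum_je_j(y'_j)^2-(R'+1)\nu$$

vanishes on $Z'$. Let $\Gamma'$ be a rational Lipschitz constant for $W$ on the cube. Replace each constraint $g(x)\le0$, other than the bounds $-1\le x_k\le1$, by

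$$g(x)-\frac{W(x)}{2\Gamma\Gamma'}\le0.$$

Now all $p_{ik}$ are negative. If $x$ satisfies the new constraints, it violates the old ones by at most $\operatorname{dist}(x,Z')/(2\Gamma)$. Hence $\operatorname{dist}(x,Z')\le\frac12\operatorname{dist}(x,Z')$, and $x\in Z'$. The old feasible set also lies in $Z'$, where the two systems coincide. So the feasible set is unchanged. $\square$

**Corollary 1:** RCQ has a polynomial-time many-one reduction to zero-one linear programming if and only if $\mathrm{PosSLP}\in\mathrm{NP}$. It is $\exists\mathbb R$-complete if and only if $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

**Proof:** Such a reduction exists exactly when RCQ is in NP. If RCQ is in NP, then so is PosSLP, by Theorem 3.

Conversely, an integer $N$ is not positive exactly when $1-N$ is positive. So $\mathrm{PosSLP}\in\mathrm{NP}$ provides certificates for both oracle answers, and then $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. The second assertion follows from Theorem 3 and $\mathrm{RCQ}\in\exists\mathbb R$. $\square$

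**Convex constraints**

A standard argument shows that the sign condition in (2) cannot be dropped from Theorem 2 for even one constraint, unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

Deciding whether rational quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete [10]. Adding the equation $|x|^2+x_0^2=1$ allows us to replace the ball by a cube. Write products as differences of squares and introduce variables for the linear forms. This leaves linear equations and equations $y_j=x_j^2$. The latter are equivalent to

$$y_j\le x_j^2\quad\text{for all }j,\qquad\sum_j(x_j^2-y_j)\le0.$$

Thus adding a single convex separable constraint to the systems of Theorem 3(i) gives an $\exists\mathbb R$-complete problem.

**Packing and covering**

**Corollary 2:** Deciding whether $[-1,1]^n$ is covered by given open axis-parallel ellipsoids, with rational data and $n$ part of the input, is complete for $\mathrm{coNP}^{\mathrm{PosSLP}}$.

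**Proof:** In Theorem 3(ii), each set $\{x:g_i(x)>0\}$ is an open axis-parallel ellipsoid or is empty. The empty sets can be discarded. The remaining sets cover the cube exactly when $D=\emptyset$. $\square$

**Corollary 3:** The following problems, with rational data, belong to $\mathrm{NP}^{\mathrm{PosSLP}}$:

(i) deciding whether balls of given radii can be packed in a polytope given by linear inequalities, the dimension being part of the input;

(ii) deciding whether disks of given radii can be packed in a simple polygon.

Hence they are in NP if PosSLP is in NP, and they are not $\exists\mathbb R$-hard unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

**Proof:** The variables are the centers $x^j$, which lie in a rectangle with bounds of polynomial length. Two balls have disjoint interiors exactly when

$$(r_i+r_j)^2-|x^i-x^j|^2\le0.$$

A ball lies in the half-space $a^Tx\le b$ exactly when

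$$a^Tx^j\le b,\qquad r_j^2|a|^2-(b-a^Tx^j)^2\le0.$$

These constraints are concave, so (i) is a special case of RCQ.

In (ii), a disk lies in the polygon exactly when its center does and has distance at least $r_j$ from every edge. Triangulate the polygon and guess a triangle for each center. For each center and each edge, guess whether the projection of the center onto the line of the edge falls before, on or after the edge. These guesses are linear conditions. Once they are made, the squared distance to each edge is a rational convex quadratic function of the center. We obtain an instance of RCQ, and Theorem 2 applies. $\square$

**Concluding remarks**

We have classified the exact decision version of concave quadratic minimization under concave quadratic constraints. Its difficulty consists of two things: polynomially many zero-one choices, and sign tests for arithmetic circuits. These two suffice although the optimal points can have exponential algebraic degree, and separable constraints can already simulate both.

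The upper bound also covers polynomial functions that are strongly concave in their nonlinear variables. We have not treated concave polynomials of higher degree whose curvature in these variables vanishes somewhere. We also do not know whether disk packing is hard for PosSLP.
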